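# Greedy Adaptive Control Attains Square-Root Regret in the Linear Quadratic Gaussian (LQG) Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive control of partially observable linear quadratic Gaussian systems with unknown dynamics. Existing square-root regret guarantees for this problem either rely on deliberate exploration or assume that the optimal closed loop is persistently exciting. We show that, after a warm-up of polylogarithmic length, neither is needed. The algorithm LqgGreedy fits a predictor by least squares, runs the certainty-equivalent controller for a batch of steps, and repeats. It uses no dither, optimism or posterior sampling. Given any stabilizing controller for the warm-up, it has regret $\tilde O(\sqrt T)$ with high probability on every system that satisfies the standard conditions for the LQG problem to be well posed. The order of the system is unknown, and no identifiability, rank or genericity condition is imposed. The same bound holds for structured controller classes with a nondegenerate optimum. The proof is a volume argument: while the controller is too uncertain, a greedy batch expands volume in the space of sufficient statistics faster than it can fold that space onto itself.

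## 1 Introduction

The simplest way to control an unknown system is to estimate a model and apply the controller that is optimal for the estimate. This is the greedy, or certainty-equivalent, approach. The classical objection to it is that data collected under one feedback law reveal only the closed loop. A wrong model can predict those data perfectly and recommend the same feedback law again (Lin et al., 1985; Polderman, 1986; Campi and Kumar, 1998). Adaptive controllers are therefore built with an *exploration* mechanism, such as injected noise, optimism or randomized estimates.

The difficulty is greater under partial observation, where the agent has to learn a filter as well as a gain. Lale et al. (2020c) regress each output on the last $H$ inputs and outputs and act optimistically. They prove $\tilde O(\sqrt T)$ regret for their algorithm LqgOpt, assuming that the optimal closed loop excites the entire regressor. Such excitation cannot be taken for granted (Tsiamis et al., 2023). Under a fixed controller of order $n$, the regressor obeys an exact linear relation as soon as $H>n$. Square-root guarantees that avoid the assumption rely on probing inputs (Simchowitz et al., 2020; Athrey et al., 2024; Liu, 2026c). This leaves a basic question: can an LQG controller learn at the optimal rate from its own operation?

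**Contributions:** We answer this question affirmatively. We propose LqgGreedy, which keeps the short warm-up and the least-squares estimator of LqgOpt and drops the optimism. It has regret $\tilde O(\sqrt T)$ on every well-posed LQG system for which a stabilizing controller is available (Theorem 3.1). The system may be unstable, non-minimal or have redundant actuators, and the output penalty may be singular. The exponent $1/2$ cannot be improved in general by any algorithm (Simchowitz and Foster, 2020; Cassel et al., 2020; Ziemann and Sandberg, 2025). The result does not depend on the Riccati structure of the problem. It extends to static output feedback, fixed-order and decentralized controller classes (Theorem 3.2).

We do not prove persistence of excitation, and we do not need the model estimate to converge to the truth. We treat the learning algorithm as a random dynamical system on the space of Gram matrices and compare its Jacobian with its algebraic degree. This comparison forces exactly those uncertainties that affect the controller to shrink.

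**Table 1:** Regret for unknown partially observable linear systems, up to logarithmic factors. The works also differ in their assumptions on the cost and the plant.

| Work | Regret | Exploration beyond a short warm-up | Closed-loop excitation assumed |
|---|---|---|---|
| Lale et al. (2020a) | $T^{2/3}$ | Random inputs | No |
| Simchowitz et al. (2020) | $\sqrt T$ | Random inputs | No |
| Athrey et al. (2024) | $\sqrt T$ | Dither | No |
| Liu (2026c) | Minimax rate of a known family | Dither, when that rate is polynomial | No |
| Lale et al. (2020b) | $\mathrm{polylog}(T)$ | None | Yes |
| Lale et al. (2020c) | $\sqrt T$ | Optimism | Yes |
| **This work** | $\sqrt T$ | **None** | **No** |

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A causal filter is a matrix series $X=\sum_{k\ge0}X_kz^k$, where $z$ is the unit delay. We set $\|X\|_1=\sum_k\|X_k\|_F$ and $\|X\|_2^2=\sum_k\|X_k\|_F^2$, with inner product $\langle\cdot,\cdot\rangle$. Then $\|XY\|_2$ is at most each of $\|X\|_1\|Y\|_2$ and $\|X\|_2\|Y\|_1$.

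We consider a system in innovations form,
$$
x_{t+1}=Ax_t+Bu_t+Fe_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0, \tag{1}
$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, $u_t\in\mathbb R^p$ and i.i.d. Gaussian $e_t$ of mean zero and covariance $\Sigma$. All signals vanish before time $1$. A state-space model with Gaussian process and measurement noise has this form when its Kalman filter starts in steady state, as in Lale et al. (2020c). The fully observed problem is the case $C=I$, $F=A$.

The agent sees $y_t$, chooses $u_t$ and pays $c_t=y_t^\top Qy_t+u_t^\top Ru_t$. The matrices $Q\succeq0$ and $R\succ0$ are known, and we set $W=\mathrm{diag}(Q,R)$. The quantities $A,B,C,F,\Sigma$ and $n$ are unknown.

**Assumption 2.1.** The covariance $\Sigma$ is positive definite, $\bar A=A-FC$ is Schur stable, $(A,B)$ is stabilizable, and $(A,Q^{1/2}C)$ is detectable.

A *controller* is a causal rational transfer function from $y$ to $u$, run in a minimal realization. Its McMillan degree is denoted by $\deg K$.

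**Assumption 2.2.** The agent knows a controller $K_{\rm init}$ that internally stabilizes (1).

If $A$ is stable, as in Lale et al. (2020c), then stabilizability and detectability are automatic and $K_{\rm init}=0$ suffices.

Let $P$ be the stabilizing solution of the control Riccati equation for $(A,B,C^\top QC,R)$. The optimal controller $K_\star$ is
$$
x_{t+1}=\bar Ax_t+Bu_t+Fy_t,\qquad u_t=-(R+B^\top PB)^{-1}B^\top P(\bar Ax_t+Fy_t). \tag{2}
$$
For given $(A,B,C,F)$ it does not depend on $\Sigma$. Let $J_\star$ be its average cost, and define
$$
\mathrm{Regret}(T)=\sum_{t=1}^T(c_t-J_\star),\qquad n_\star=\deg K_\star\le n,\qquad r=n_\star(m+p)+mp .
$$

Write $\xi_t=(y_t,u_t)$ and $\Pi=[I\ \ 0]$. The predictor form of (1) is
$$
(\Pi-M_\star)\xi=e,\qquad M_\star=\sum_{k\ge1}C\bar A^{k-1}[F\ \ B]z^k .
$$
For a memory length $H$, let $\phi_t=(\xi_{t-1},\dots,\xi_{t-H})\in\mathbb R^d$, where $d=(m+p)H$. We identify $M\in\mathbb R^{m\times d}$ with the strictly causal filter satisfying $(M\xi)_t=M\phi_t$. The truncation of $M_\star$ to $H$ lags is $M_H$.

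Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend on the system, the cost and $K_{\rm init}$, but not on $T$. All statements are for $T$ above a threshold with the same dependence. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$.

## 3 Adaptive Control via LqgGreedy

The parameters of the algorithm depend only on $T$, $m$ and $p$:
$$
\ell=\lceil\log T\rceil,\quad H=\ell^2,\quad L=\ell^5,\quad \tau=\ell^8,\quad q=d+m,\quad b_i=2^i\lceil T^{1/3}\rceil .
$$
Let $i_T$ be the least $i$ with $Lb_i\ge T$. Then $i_T+1\le\ell$. The warm-up length is
$$
T_w=\ell^{10}+2\tau(q+1)(i_T+1)=O(\ell^{11}).
$$
We have not tried to optimize the powers of $\ell$.

**Definition 3.1 (Certainty-equivalent controller).** Let $J(M,K)$ be the average cost of $K$ on the model $y_t=M\phi_t+e_t$ with identity noise covariance. It is $+\infty$ if the loop is not internally stable. Let $k$ be the least integer such that
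$$
\inf_{\deg K\le k}J(M,K)\le\inf_KJ(M,K)+1/\ell .
$$
Then $\mathrm{CE}(M)$ is the minimizer of $J(M,\cdot)$ over controllers of degree at most $k$. If there is no unique minimizer with finite cost, we set $\mathrm{CE}(M)=K_{\rm init}$.

The degree constraint plays the role of the Ho–Kalman reduction in LqgOpt.

**Algorithm 1: LqgGreedy** (stop at time $T$)

*Warm-up.*

1. For $t\le T_w$, apply $u=K_{\rm init}(y+v')+v$, where $v$ and $v'$ are independent standard Gaussian white noises.
2. Set $\mathcal D=\{1,\dots,\ell^{10}\}$. Split the times $\ell^{10}+2k\tau$, for $1\le k\le(q+1)(i_T+1)$, into reserve groups $\mathcal R_0,\dots,\mathcal R_{i_T}$ of size $q+1$.

*Adaptive control.* For each phase $i=0,\dots,i_T$, add $\mathcal R_i$ to $\mathcal D$ and then run $L$ batches of the following form.

3. Compute $\hat M=\arg\min_M\sum_{t\in\mathcal D}|y_t-M\phi_t|^2+\|M\|_F^2$.
4. Draw $N$ uniformly from $\{b_i,\dots,2b_i\}$, independently of everything else.
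5. Run $\mathrm{CE}(\hat M)$ from zero internal state for $2\tau+N$ steps. Add the last $N$ of these times to $\mathcal D$.

After the warm-up, every input comes from the certainty-equivalent controller of an unperturbed least-squares estimate. The plant is never reset, and the only further randomness used by the agent is in the update times. Holding back a few warm-up samples for each phase allows the analysis to restart there. Part (b) below shows that this device is not responsible for the exponent.

**Theorem 3.1 (Regret Upper Bound).** Under Assumptions 2.1 and 2.2 there is $T_0$ such that, for $T\ge T_0$, each of the following holds with probability at least $1-T^{-2}$.

(a) LqgGreedy satisfies
$$
\mathrm{Regret}(T)\le\sqrt T\,\lceil\log T\rceil^{25r+7}.
$$

(b) If all reserve groups are instead added to $\mathcal D$ before the first batch, then
$$
\mathrm{Regret}(T)\le\sqrt T\exp\big(O(\sqrt{\log T\,\log\log T})\big)=T^{1/2+o(1)}.
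$$

**Theorem 3.2 (Structured Controllers).** Suppose that $\bar A$ is stable and that $\Sigma\succ0$ is known. For any $r\ge1$, let $\mathcal K\subset\mathbb R^r$ be compact, and let $K(\kappa)$, $\kappa\in\mathcal K$, be a known family of stabilizing controllers whose realization matrices are affine in $\kappa$. Suppose that the average cost has a unique minimizer on $\mathcal K$, which is interior and has a positive definite Hessian.

Take $K_{\rm init}$ in the family, and let $\mathrm{CE}(M)$ minimize over the family the average cost of the model $M$ with noise covariance $\Sigma$. Then Theorem 3.1 holds with $J_\star$ replaced by the least average cost in the family.

### 3.1 Controller Design

Near the true model, the design step is a strongly convex problem in $r$ variables, although the dimension of the model grows with $T$.

**Lemma 3.1.** There are a closed ball $\mathcal B\subset\mathbb R^r$ centered at $0$ and an affine family of realizations $K(\kappa)$, $\kappa\in\mathcal B$, with $K(0)=K_\star$, whose closed loops with (1) are uniformly exponentially stable. Let $\mathcal N_\kappa$ be the closed-loop filter from $e$ to $\xi$. If $M=M_\star+a$ with $\|a\|_1\le2\ell^{-3/2}$, then:

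1. Every $K(\kappa)$ stabilizes the model $M$, and
$$
J(M,\kappa):=J(M,K(\kappa))=\big\|W^{1/2}\mathcal N_\kappa(I-a\mathcal N_\kappa)^{-1}\big\|_2^2 . \tag{3}
$$
2. The eigenvalues of $\nabla^2_\kappa J(M,\cdot)$ on $\mathcal B$ lie between two positive constants.
3. The gradient $g(M,\cdot)=\nabla_\kappa J(M,\cdot)$ has a unique zero $\kappa$ in $\mathcal B$. This zero is interior, and $\mathrm{CE}(M)=K(\kappa)$.

The proof is in Appendix A.

### 3.2 Learning the Truncated ARX Model

Let $\zeta_t=(\phi_t,y_t)\in\mathbb R^q$. The estimate depends on the data only through the Gram matrix
$$
S=I_q+\sum_{t\in\mathcal D}\zeta_t\zeta_t^\top,\qquad V=S_{\phi\phi},\qquad \hat M(S)=S_{y\phi}V^{-1}.
$$
Put $\|\Delta\|_V=\|\Delta V^{1/2}\|_F$. We work on the following open set of symmetric matrices:
$$
\Omega=\big\{S:\ 0\prec S\prec T^2I,\ \ V\succ\ell^9I,\ \ \|\hat M(S)-M_H\|_V<\ell^2\big\}.
$$
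We have $\|\Delta\|_1\le\sqrt H\|\Delta\|_F$, and $\|M_H-M_\star\|_1$ is negligible. Hence, on $\Omega$,
$$
\|\Delta\|_1\le\ell^{-7/2}\|\Delta\|_V,\qquad \|\hat M(S)-M_\star\|_1\le2\ell^{-3/2}. \tag{4}
$$
Lemma 3.1 and the implicit function theorem then give a smooth function $\kappa(S)$ on $\Omega$ with $\mathrm{CE}(\hat M(S))=K(\kappa(S))$.

For the analysis we let the algorithm complete phase $i_T$, which takes at most $10T$ steps in total.

**Lemma 3.2.** With probability at least $1-T^{-3}$, the following hold throughout the run.

1. All noise vectors have norm at most $\ell$, and $|x_t|+|\xi_t|\lesssim\ell$.
2. The Frobenius ball of radius $1/T$ around each value taken by $S$ is contained in $\Omega$.

The proof is in Appendix B. So far this gives an accuracy of only $1/\mathrm{polylog}(T)$. The remaining accuracy has to come from the greedy batches.

### 3.3 Uncertainty of the Controller

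Write $\partial_k=\partial/\partial\kappa_k$ and $E=(I-a\mathcal N_\kappa)^{-1}$. By (3), the derivative of the cost with respect to the model is
$$
D_MJ[\Delta]=\Lambda_{a,\kappa}(\Delta\mathcal N_\kappa),\qquad \Lambda_{a,\kappa}(X)=2\langle W\mathcal N_\kappa E,\ \mathcal N_\kappa EXE\rangle .
$$
The functionals $\Lambda_{a,\kappa}$ and $\partial_k\Lambda_{a,\kappa}$ are uniformly bounded with respect to $\|\cdot\|_2$. Differentiating once more therefore gives
$$
D_Mg_k[\Delta]=\Lambda_{a,\kappa}(\Delta\,\partial_k\mathcal N_\kappa)+O(\|\Delta\mathcal N_\kappa\|_2). \tag{5}
$$
This identity is the source of self-excitation. The filter $\Delta\mathcal N_\kappa$ is the prediction error caused by a model error $\Delta$ under the controller $K(\kappa)$. If this error vanishes but $\Delta$ moves the greedy controller, then (5) shows that some $\Delta\,\partial_k\mathcal N_\kappa$ is nonzero. A change of controller then makes $\Delta$ visible.

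Define the seminorm
$$
\sigma(\Delta)=\|\Delta\mathcal N_0\|_2+\big|\big(\Lambda_{0,0}(\Delta\,\partial_k\mathcal N_0)\big)_{k\le r}\big| .
$$
For $S\in\Omega$ and $\kappa=\kappa(S)$, with all maxima taken over $\|\Delta\|_V\le1$, let
$$
\omega(S)=\tfrac1T+\max\sigma(\Delta),\qquad \gamma(S)=\max\big|D_Mg(\hat M,\kappa)[\Delta]\big|,\qquad \pi(S)=\max\|\Delta\mathcal N_\kappa\|_2 .
$$
The quantity $\omega$ measures the uncertainty of the optimal controller. It is at most $1$ by (4), and it cannot increase when data are added. The quantity $\gamma$ is its counterpart at the current estimate, and $\pi$ is the uncertainty of the current closed loop.

**Lemma 3.3.** On $\Omega$ we have $|\kappa(S)|\lesssim\ell^2\omega(S)$ and $\omega(S)\lesssim\gamma(S)+\pi(S)+1/T$.

The proof is in Appendix A.

## 4 Regret Analysis of LqgGreedy

A batch with base length $b$ incurs an excess cost of order $b|\kappa|^2$. By Lemma 3.3, it suffices to show that $\sqrt b\,\omega^2$ is polylogarithmic.

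The following heuristic explains why this quantity appears. Suppose that the controller is displaced by $\delta$ from a self-confirming one. The noise in the next batch then moves it by about $\sqrt b\,\omega^2\delta$. When $\sqrt b\,\omega^2$ is large, the displacement grows and the self-confirming controller repels. This is an effect of batching, since the factor is small for $b=1$. With several inputs and a hidden state, the displacement has many components on different scales, and they can cancel. We avoid tracking them by working with a determinant.

Let $\tilde{\mathcal N}_\kappa$ be the truncation of $\mathcal N_\kappa$ to lags below $\tau$. Build $\tilde\zeta_t(\kappa)=(\tilde\phi_t,\tilde y_t)$ from $\tilde\xi=\tilde{\mathcal N}_\kappa e$ in the way that $\zeta_t$ is built from $\xi$. This vector depends only on $e_{t-2\tau+1},\dots,e_t$. Number the retained times of a batch $1,\dots,N$. The *batch map* with base length $b$ is the random map
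$$
\Phi(S)=S+G(\kappa(S)),\qquad G(\kappa)=\sum_{t=1}^N\tilde\zeta_t(\kappa)\tilde\zeta_t(\kappa)^\top,\qquad S\in\Omega,
$$
where $N$ is uniform on $\{b,\dots,2b\}$. We always have $T^{1/3}\le b\le T$. The map depends only on the length and the innovations of its own batch.

The *idealized run* starts from the actual Gram matrix of the first $\ell^{10}$ samples. For each batch it applies the corresponding batch map. For each reserve group it adds the Gram matrix of the reserve samples, computed with the warm-up response to $(e,v,v')$ truncated in the same way. It stops if it leaves $\Omega$. The initial matrix, the reserve increments and the batch maps use disjoint sets of noise variables, so they are mutually independent.

**Lemma 4.1.** Each idealized reserve increment has a Lebesgue density bounded by $e^{O(\ell^4)}$. On the event of Lemma 3.2, the idealized run stays in $\Omega$, and its values of $\kappa$ differ negligibly from the actual ones.

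The next two lemmas are the core of the proof. Define
$$
\Gamma(S,b)=\begin{cases}\max\{1,\sqrt b\,\omega(S)^2\}&\text{if }\pi(S)\le b^{-1/3},\\ 1&\text{otherwise.}\end{cases}
$$

**Lemma 4.2 (Expansion).** Let $\eta=1/(8r)$. For every $S\in\Omega$,
$$
\mathbb E\,|\det D\Phi(S)|^{-\eta}\le\big(\ell^{10r}/\Gamma(S,b)\big)^{\eta}.
$$

**Lemma 4.3 (Bounded Folding).** For every realization of $\Phi$ and every $S'$, at most $\ell^{15r}$ points $S\in\Omega$ satisfy $\Phi(S)=S'$ and $\det D\Phi(S)\ne0$.

The set $\Omega$ has finite volume. If the initial state has a bounded density, then expansion cannot exceed folding for long.

**Theorem 4.1 (Self-Excitation).** Let $\Phi_1,\dots,\Phi_k$, with $k\le\ell L$, be independent batch maps with base lengths $b(1),\dots,b(k)$. Let $S_1$ be independent of them, with a density bounded by $e^{O(\ell^4)}$, and set $S_{j+1}=\Phi_j(S_j)$. With probability at least $1-3T^{-3}$, either one of $S_1,\dots,S_{k+1}$ lies outside $\Omega$, or
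$$
\sum_{j=1}^k\log^+\!\big(\sqrt{b(j)}\,\omega(S_j)^2\big)\le25rk\log\ell+O(\ell^5). \tag{6}
$$

Applied to the $L=\ell^5$ batches of one phase, (6) and the monotonicity of $\omega$ give $\sqrt b\,\omega^2\lesssim\ell^{25r}$ throughout the next phase. Summing over the phases gives Theorem 3.1(a). The proofs are in Appendices B to E.

## 5 Related Works

The closed-loop identifiability obstruction for quadratic costs was described by Lin et al. (1985) and Polderman (1986). It motivated cost-biased and optimistic methods (Campi and Kumar, 1998; Abbasi-Yadkori and Szepesvári, 2011). In the fully observed problem, certainty equivalence has square-root regret when the inputs or the estimates are perturbed at a scale of about $t^{-1/4}$ (Mania et al., 2019; Faradonbeh et al., 2020; Simchowitz and Foster, 2020). Our result is consistent with the classical obstruction. Self-confirming models exist, but the batched algorithm does not stay near the costly ones.

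Greedy control is known to succeed when side information makes the optimal controller identifiable from its own closed loop (Faradonbeh et al., 2020; Cassel et al., 2020; Liu, 2026b; Vignola et al., 2026). The algorithm of Vignola et al. (2026) is close to ours in form, with a short warm-up followed by greedy epochs. It is analyzed under full observation and this identifiability condition, and it has polylogarithmic regret there. Minimum variance control is another favorable case (Guo and Chen, 1991), in which Liu (2026a) showed that least squares generates a logarithmic amount of information by itself. We treat partial observation and include the instances where the optimal loop is uninformative. Greedy contextual bandit algorithms (Kannan et al., 2018; Bastani et al., 2021) obtain their information from diverse external contexts, whereas here it comes from the movement of the controller.

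For partially observable systems, the predictor-form estimator and its confidence bound are due to Lale et al. (2020b,c), and Lemma 3.2 follows their analysis. The other closest guarantees are listed in Table 1. That switching among several controllers can restore identifiability is classical (Söderström et al., 1976), and Caines and Levanony (2019) impose such switching by design. We show that the unforced switches of a greedy learner are large enough.

Comparing the Jacobian of a map with its number of preimages is familiar in smooth dynamics, for example in the folding entropy of Ruelle (1996). So is bounding volume growth by algebraic degree (Gromov, 2003). The underlying picture is also related to nonconvergence to unstable points in stochastic approximation (Pemantle, 1990). We are not aware of an earlier regret bound proved by such a volume argument.

## 6 Conclusion

Batched greedy control learns partially observable linear systems at the optimal square-root rate, with no excitation or identifiability assumption. Random inputs are needed only for a polylogarithmic time, to reach a neighborhood of the true model.

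The guarantee has several limits. It is a high-probability bound for a known horizon, the threshold $T_0$ is not explicit, and the power of the logarithm grows with $r$. We do not bound the running time of the design step in Definition 3.1. The proof uses random batch lengths, so it does not cover a prescribed deterministic schedule or updates at every step.

# Appendix

Appendix A treats the design step, and Appendix B treats boundedness and the idealized run. Appendix C proves the expansion bound. Appendix D proves the folding bound and Theorem 4.1. Appendix E derives the regret bounds. The general tools are collected in Appendix F.

## A Controller Design, Proofs of Lemmas 3.1 and 3.3

**Proof of Lemma 3.1.**

*Coordinates.* We use a local canonical form (Glover and Willems, 1974). Take a minimal realization $(A_c,B_c,C_c,D_c)$ of $K_\star$, and use as a basis the first $n_\star$ linearly independent columns of its controllability matrix. In this basis $[A_c\ B_c]$ has $m$ free columns, and its other entries are fixed zeros and ones. The matrices $C_c$ and $D_c$ are free. Let $\kappa\in\mathbb R^r$ be the deviation of the free entries from their values at $K_\star$.

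The free entries can be recovered from the first $2n_\star+1$ Markov parameters by Cramer's rule, using a Hankel minor of order $n_\star$ that is nonzero at $K_\star$. This has the following consequence.

$(\ast)$ If $\deg K\le n_\star$ and these Markov parameters of $K$ are within a sufficiently small $\delta$ of those of $K_\star$, then $\deg K=n_\star$ and $K=K(\kappa)$ for a unique $\kappa$, which satisfies $|\kappa|\lesssim\delta$.

The closed-loop matrices are affine in $\kappa$. So the $k$th coefficient of $\mathcal N_\kappa$ is a polynomial in $\kappa$ of degree at most $k+1$. On a small complex neighborhood of $0$, the closed loops share a quadratic Lyapunov function. By Cauchy's estimates, the $k$th coefficient and its derivatives of any fixed order are $O(\rho^k)$ on a small ball $\mathcal B$, for some $\rho<1$. We enlarge $\rho$ so that it also bounds the decay rates of $\bar A$ and of the warm-up loop.

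The model $M_\star+a$ is the true predictor driven by $e+a\xi$. Hence $\xi=\mathcal N_\kappa(e+a\xi)$, and the small gain theorem gives statement 1.

*The true model.* Write $\|X\|_W=\|W^{1/2}X\|_2$ and $J_0=\|\mathcal N_0\|_W^2$. We claim that
$$
\|X\|_2\lesssim\|X\|_W+\|(\Pi-M_\star)X\|_2 . \tag{7}
$$
By Parseval's identity and compactness, it suffices to show that no nonzero $(y,u)$ lies in the kernels of both $W$ and $\Pi-M_\star(z)$ when $|z|=1$. Such a vector has $u=0$, $Q^{1/2}y=0$ and $y=Cx$, where $x=z(I-z\bar A)^{-1}Fy$. Then $x=zAx$ and $Q^{1/2}Cx=0$. Detectability gives $x=0$, and so $y=0$. This proves (7).

Let $\mathcal A$ be the affine space of causal $X$ with $\|X\|_2<\infty$ and $(\Pi-M_\star)X=I$. Each column of such an $X$ is a response of (1) to an impulse in $e$. Its state is square summable because $\bar A$ is stable. Completion of squares with $P$ shows that the controller (2) minimizes the cost of each column. Thus $\mathcal N_0$ minimizes $\|\cdot\|_W$ on $\mathcal A$. By orthogonality and (7),
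$$
\|X\|_W^2-J_0=\|X-\mathcal N_0\|_W^2\gtrsim\|X-\mathcal N_0\|_2^2,\qquad X\in\mathcal A. \tag{8}
$$

On any model, a controller is recovered from its closed-loop response $X=(X^y,X^u)$ as $X^u(X^y)^{-1}$, and $X^y_0=I$. Each of its Markov parameters is therefore a fixed polynomial in finitely many coefficients of $X$. Now (8) and $(\ast)$ give $J(M_\star,\kappa)-J_0\gtrsim|\kappa|^2$ near $0$, so the Hessian at $0$ is positive definite. Shrink $\mathcal B$ so that it is positive definite on $\mathcal B$. By (3), replacing $M_\star$ by $M$ changes $J$ and its first two derivatives in $\kappa$ by $O(\varepsilon)$, where $\varepsilon=\|a\|_1$. This proves statement 2 and the existence of a unique interior zero of $g(M,\cdot)$.

*Identification of $\mathrm{CE}(M)$.* Let $K$ be any controller with $J(M,K)\le J_0+1$, and let $X$ be its response on the model $M$. Then $(\Pi-M_\star)X=I+aX$, so (7) gives $\|X\|_2\lesssim1$. The filter $X-\mathcal N_0aX$ lies in $\mathcal A$ and is within $O(\varepsilon)$ of $X$. By (8),
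$$
J(M,K)-J_0+O(\varepsilon)\gtrsim\|X-\mathcal N_0\|_2^2 .
$$
Since $J(M,K_\star)=J_0+O(\varepsilon)$, we get $\inf_KJ(M,K)=J_0+O(\varepsilon)$. As $\varepsilon=o(1/\ell)$, the degree $n_\star$ passes the test in Definition 3.1.

Moreover, any $K$ whose cost is within $2/\ell$ of the infimum has $\|X-\mathcal N_0\|_2=o(1)$. If also $\deg K\le n_\star$, then $(\ast)$ gives $\deg K=n_\star$ and $K=K(\kappa)$ with $\kappa\in\mathcal B$. So smaller degrees fail the test, and the minimization over degree at most $n_\star$ reduces to minimization over $\mathcal B$. ∎

**Proof of Lemma 3.3.** Let $a=\hat M-M_\star$. The definition of $\Omega$ and the negligible truncation error give $\sigma(a)\le\ell^2\omega$. We have $\|\mathcal N_\kappa-\mathcal N_0\|_1\lesssim|\kappa|$ and $\|E-I\|_2\lesssim\|a\mathcal N_0\|_2+|\kappa|$. Therefore
$$
|\Lambda_{a,\kappa}(X)-\Lambda_{0,0}(X)|\lesssim(|\kappa|+\sigma(a))\|X\|_1 . \tag{9}
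$$

Since $g(M_\star,0)=0$, we can integrate (5) along the segment from $M_\star$ to $\hat M$, with $\kappa=0$ and $\Delta=a$. Together with (9), this gives $|g(\hat M,0)|\lesssim\sigma(a)$. Strong convexity then yields $|\kappa(S)|\lesssim\sigma(a)\le\ell^2\omega$.

Now take $\kappa=\kappa(S)$ and $\|\Delta\|_V\le1$. By (4), (5) and (9),
$$
\sigma(\Delta)\lesssim\gamma+\pi+(|\kappa|+\sigma(a))\|\Delta\|_1\lesssim\gamma+\pi+\ell^{-3/2}\omega .
$$
Maximizing over $\Delta$ and absorbing the last term proves the second bound. ∎

## B Boundedness and the Idealized Run, Proofs of Lemmas 3.2 and 4.1

We first show that the stationary warm-up process has a spectral density that is bounded below. Let $K_{\rm init}=K_1^{-1}K_2$ be a left coprime factorization over stable filters. During the warm-up,
$$
(\Pi-M_\star)\xi=e,\qquad K_1u-K_2y=K_1v+K_2v' .
$$
So a stable square filter maps $\xi$ to a process whose spectral density is uniformly positive definite, by coprimeness. The same must then hold for $\xi$. In particular, the stationary covariance of $\zeta_t$ has smallest eigenvalue $\gtrsim1$, uniformly in $H$.

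**Proof of Lemma 3.2.** Condition on all batch lengths. Then each of the at most $2\ell L$ values of $\mathcal D$ is a deterministic set. We use three events.

First, all noise vectors up to time $10T$ have norm at most $\ell$, except with negligible probability.

Second, the mean of $\sum_{t\le\ell^{10}}\phi_t\phi_t^\top$ has smallest eigenvalue $\gtrsim\ell^{10}$. Each entry of this sum is a quadratic form with operator norm $O(1)$ in $O(\ell^{10})$ Gaussian variables. By Theorem F.1(b), with probability at least $1-T^{-4}$, all entries are within $O(\ell^{11/2})$ of their means. The error in operator norm is then $O(\ell^{15/2})$. So $V\succeq2\ell^9I$ throughout the run.

Third, for each $\mathcal D$ the vectors $\mathbf 1\{t\in\mathcal D\}\phi_t$ are predictable. Apply Theorem F.1(a) to each coordinate of $e_t$ and take a union bound. With probability at least $1-T^{-4}$, every $\mathcal D$ satisfies
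$$
\|\hat M-M_H\|_V\lesssim\sqrt{\log\det V+\ell}+\|M_H\|_F+\Big(\sum_{t\in\mathcal D}|((M_\star-M_H)\xi)_t|^2\Big)^{1/2}. \tag{10}
$$

On these three events we argue by induction over the updates. The signals are $O(\ell)$ during the warm-up. Suppose that they have been $O(\ell)$ so far. Then $I\preceq S\preceq\frac12T^2I$, and (10) is $O(\ell^{3/2})\le\ell^2/2$. So all the inequalities defining $\Omega$ hold with a margin, and they survive a perturbation of $S$ of size $1/T$.

By Lemma 3.1, the next controller is $K(\kappa)$ with $\kappa\in\mathcal B$. If its batch starts at time $s$, then $|x_t|+|\xi_t|\lesssim\rho^{t-s}|x_s|+\ell$ during the batch. At the end of the batch the state has norm at most $|x_s|/2+O(\ell)$. The constants therefore do not accumulate, and the induction closes. ∎

**Proof of Lemma 4.1.** An idealized reserve increment is the Gram matrix of $q+1$ i.i.d. centered Gaussian vectors in $\mathbb R^q$. Their covariance $\Sigma_0$ is negligibly far from the stationary one, so its smallest eigenvalue is $\gtrsim1$. With $q+1$ degrees of freedom, the Wishart density at $X\succ0$ equals
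$$
\frac{\exp(-\operatorname{tr}(\Sigma_0^{-1}X)/2)}{2^{q(q+1)/2}(\det\Sigma_0)^{(q+1)/2}\,\Gamma_q((q+1)/2)},
$$
where $\Gamma_q$ is the multivariate gamma function. This is at most $e^{O(q^2)}=e^{O(\ell^4)}$.

Now work on the event of Lemma 3.2. Every signal that enters a retained sample occurs at least $\tau$ steps after the start of its batch. It therefore differs from its truncated version, under the same controller, by $O(\ell\rho^\tau)$. So the actual update of $S$ differs from $\Phi(S)$ by at most $T^2\rho^\tau$. The same bound holds for the reserve increments.

On $\Omega$, (4), (5) and Lemma 3.1 give $\|D\kappa\|\lesssim1$. Also $\|DG\|\le N\ell^{O(1)}$. Hence $\|D\Phi\|\le T^2$ on $\Omega$. By induction, after $j\le2\ell L$ updates the two runs are within
$$
(2T^2)^{j}\rho^\tau\le\exp\big(O(\ell^7)-\ell^8\log(1/\rho)\big)
$$
of each other. This distance is negligible. In particular, the idealized run never leaves the balls of Lemma 3.2, which justifies the use of the derivative bound at each step. ∎

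## C Expansion, Proof of Lemma 4.2

Fix $S\in\Omega$, and write $\kappa=\kappa(S)$, $\mathcal H=\nabla_\kappa^2J(\hat M,\kappa)$ and $\Gamma=\Gamma(S,b)$.

**Step 1: the determinant.** Sylvester's determinant identity gives
$$
\det D\Phi(S)=\det(I_r+Y),\qquad Y=D\kappa(S)\,DG(\kappa).
$$
Define $U_k,Z_j\in\mathbb R^{m\times d}$ by
$$
D_Mg_k(\hat M,\kappa)[\Delta]=\langle U_k,\Delta\rangle,\qquad Z_j=\sum_k(\mathcal H^{-1})_{jk}U_kV^{-1}.
$$
We have $D\hat M[\delta S]=(\delta S_{y\phi}-\hat M\,\delta S_{\phi\phi})V^{-1}$ and $D\kappa=-\mathcal H^{-1}D_Mg\,D\hat M$. It follows that
$$
Y=\sum_{t=1}^NY_t,\qquad (Y_t)_{jk}=-\partial_k\big[(\tilde y_t-\hat M\tilde\phi_t)^\top Z_j\tilde\phi_t\big], \tag{11}
$$
where $\hat M$ and $Z_j$ are held fixed in the derivative. The sequence $(Y_t)$ is stationary, and each entry of $Y_t$ is a homogeneous quadratic form in $e_{t-2\tau+1},\dots,e_t$.

For fixed $N$, the determinant is thus a polynomial of degree at most $2r$ in the innovations. It equals $1$ when they all vanish. Let
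$$
\Psi(N)=\mathbb E\det\Big(I+\sum_{t\le N}Y_t\Big)^2 .
$$

**Step 2: the trace fluctuates.** Let $h=\lfloor b/r\rfloor$. Let $X$ be the value of $\sum_{t\le h}Y_t$ when all innovations other than $e_1,\dots,e_{h-2\tau}$ are set to zero. In that case $Y_t=0$ for $t\notin[1,h]$. We claim that
$$
1+\mathbb E(\operatorname{tr}X)^2\gtrsim\Gamma^2 . \tag{12}
$$

We may assume that $\Gamma>1$. Then $\omega>b^{-1/4}$ and $\pi\le b^{-1/3}$. Lemma 3.3 gives $\gamma\gtrsim\omega$, and so $\pi=o(\gamma)$.

The positive semidefinite matrix $\mathcal G=(\langle U_j,U_kV^{-1}\rangle)_{j,k}$ has largest eigenvalue $\gamma^2$. Hence $\|Z_j\|_V\lesssim\gamma$ and $\|Z_j\mathcal N_\kappa\|_2\lesssim\gamma\pi$. Put $\Xi=\sum_jZ_j\,\partial_j\mathcal N_\kappa$. The functional $\Lambda_{a,\kappa}$ in (5) is the same for every index, so
$$
\gamma^2\lesssim\operatorname{tr}(\mathcal H^{-1}\mathcal G)=\sum_jD_Mg_j[Z_j]=\Lambda_{a,\kappa}(\Xi)+O(\gamma\pi).
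$$
Therefore $\|\Xi\|_2\gtrsim\gamma^2$. The same bound holds for $\tilde\Xi=\sum_jZ_j\,\partial_j\tilde{\mathcal N}_\kappa$, which differs from $\Xi$ negligibly.

Write $(\Pi-\hat M)\tilde{\mathcal N}_\kappa=I-\Upsilon_\kappa$. Up to a negligible term, $\Upsilon_\kappa=a\mathcal N_\kappa$, and likewise for its derivatives. So $\|\Upsilon_\kappa\|_1$ and $\|\partial_j\Upsilon_\kappa\|_1$ are $o(1)$ by (4). From (11),
$$
-\operatorname{tr}X=\sum_te_t^\top(\tilde\Xi e)_t-\sum_t(\Upsilon_\kappa e)_t^\top(\tilde\Xi e)_t-\sum_{j,t}(\partial_j\Upsilon_\kappa e)_t^\top(Z_j\tilde{\mathcal N}_\kappa e)_t .
$$

The filter $\tilde\Xi$ is strictly causal and has length at most $2\tau$. The first sum is therefore a martingale with variance $\gtrsim(h-4\tau)\|\tilde\Xi\|_2^2$.

For any filters $X'$ and $X''$, the quadratic form $\sum_t(X'e)_t^\top(X''e)_t$ has Frobenius norm at most $\sqrt h\,\|X'\|_1\|X''\|_2$. Its standard deviation is at most a constant times that norm. So the second and third sums have standard deviation $o(\sqrt h\,\|\tilde\Xi\|_2)$.

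Hence $\operatorname{tr}X$ has standard deviation $\gtrsim\sqrt b\,\gamma^2\gtrsim\Gamma$, which proves (12).

**Step 3: the determinant is large for some length.** Set $N_0=4r\tau$ and $\Psi^*=\max_{N_0\le N\le2b}\Psi(N)$. Apply Lemma F.2 with all $m(N+2\tau)$ Gaussian variables set to zero. This gives
$$
\Psi(N)\ge T^{-3r}\quad\text{for all }N\le2b,\qquad \Psi(N_0)\ge\ell^{-18r}. \tag{13}
$$

Next take $N=kh$ with $1\le k\le r$, and divide $[1,N]$ into $k$ blocks of length $h$. Set to zero the $2\tau$ innovations before time $1$ and the last $2\tau$ innovations of each block. These are fewer than $\ell^9$ variables. The matrix $Y$ then becomes a sum $X_1+\dots+X_k$ of independent copies of $X$. By Lemma F.2,
$$
\mathbb E\det(I+X_1+\dots+X_k)^2\le\ell^{18r}\Psi^* .
$$
By (13), this also holds for $k=0$.

The polynomial $\det(I+\cdot)$ has degree $r$, constant term $1$ and linear term $\operatorname{tr}$. Lemma F.3 and (12) now give $\ell^{18r}\Psi^*\gtrsim\Gamma^2$. For large $T$,
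$$
\Psi^*\ge\psi:=\ell^{-19r}\Gamma^2 .
$$

**Step 4: the determinant is large for most lengths.** A joint cumulant of entries of $Y_{t_1},\dots,Y_{t_k}$ is invariant under time shifts. It vanishes if the times span more than $2\tau(k-1)$ steps. So for $k\le2r$ and $N\ge N_0$, each joint cumulant of order $k$ of the entries of $\sum_{t\le N}Y_t$ is an affine function of $N$. By the moment–cumulant formula, $\Psi(N)$ agrees for $N\ge N_0$ with a polynomial of degree at most $2r$.

Apply Theorem F.1(d) to this polynomial on $[0,2b]$. For $x\ge1$, the set where its absolute value is at most $\psi/x$ has length at most $8bx^{-1/(2r)}$. This set is a union of at most $2r+1$ intervals. For the random length $N$ we obtain
$$
\mathbb P\big(\psi/\Psi(N)\ge x\big)\lesssim x^{-1/(2r)}+1/b .
$$
By (13) and $\Gamma\le T$, the left side vanishes for $x>T^{5r}$. For $x\le T^{5r}$ we have $1/b\le T^{-1/3}\le x^{-1/(15r)}$. So the tail is $O(x^{-1/(15r)})$ for all $x\ge1$. Since $\eta/2=1/(16r)$, it follows that $\mathbb E\,\Psi(N)^{-\eta/2}\lesssim\psi^{-\eta/2}$.

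Finally, Theorem F.1(c) and $\eta<1/(2r)$ give $\mathbb E[|\det(I+Y)|^{-\eta}\mid N]\lesssim\Psi(N)^{-\eta/2}$. Therefore
$$
\mathbb E|\det(I+Y)|^{-\eta}\lesssim(\ell^{19r/2}/\Gamma)^\eta .
$$
For large $T$, the constant is absorbed by raising the exponent $19r/2$ to $10r$. ∎

## D Folding and Self-Excitation, Proofs of Lemma 4.3 and Theorem 4.1

**Proof of Lemma 4.3.** A preimage $S$ of $S'$ is determined by $\kappa=\kappa(S)$, because $S=S'-G(\kappa)$. This $\kappa$ solves the $r$ equations
$$
g\big(\hat M(S'-G(\kappa)),\,\kappa\big)=0. \tag{14}
$$
At this solution, the Jacobian of the left side is
$$
\mathcal H-D_Mg\,D\hat M\,DG=\mathcal H(I+Y).
$$
It is invertible when $\det D\Phi(S)\ne0$.

The cost $J(M,\kappa)$ is computed from a Lyapunov equation of dimension $d+n_\star$, whose coefficients are polynomials of bounded degree in $(M,\kappa)$. So $J$ and $g$ are rational functions of degree $O(d^2)$, with denominators that do not vanish when the loop is stable.

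The entries of $G$ are polynomials in $\kappa$ of degree at most $2\tau$. The entries of $\hat M(S'-G(\kappa))$ are therefore rational of degree $O(d\tau)$. Their common denominator $\det V$ is nonzero on $\Omega$.

Clearing denominators turns (14) into $r$ polynomial equations in $r$ unknowns, each of degree $O(d^3\tau)\le\ell^{15}$. The solutions being counted remain nondegenerate. By Bézout's theorem there are at most $\ell^{15r}$ of them. ∎

**Proof of Theorem 4.1.** Let $\mathcal E$ be the event that $S_1,\dots,S_{k+1}\in\Omega$. Write $\delta_j=|\det D\Phi_j(S_j)|$ and $\Gamma_j=\Gamma(S_j,b(j))$.

Condition on the maps. Their composition is smooth on the open set of initial points for which $\mathcal E$ holds, and its absolute Jacobian there is $\prod_j\delta_j$. By Lemma 4.3, every point has at most $\ell^{15rk}$ preimages with nonzero Jacobian. The volume of $\Omega$ is at most $(2T^2)^{q(q+1)/2}=e^{O(\ell^5)}$. The area formula and the density bound for $S_1$ give
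$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_j\delta_j\Big]\le\ell^{15rk}e^{O(\ell^5)} .
$$

On the other hand, $\Phi_j$ is independent of $S_1,\Phi_1,\dots,\Phi_{j-1}$. Use $\mathbf 1_{\mathcal E}\le\prod_j\mathbf 1\{S_j\in\Omega\}$, and apply Lemma 4.2 successively for $j=k,\dots,1$. This gives
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_j\Big(\frac{\Gamma_j}{\ell^{10r}\delta_j}\Big)^{\eta}\Big]\le1 .
$$

Apply Markov's inequality to both bounds. Outside an event of probability $2T^{-3}$, we have on $\mathcal E$
$$
\sum_j\log\Gamma_j\le25rk\log\ell+O(\ell^5). \tag{15}
$$

It remains to treat the batches with $\pi(S_j)>b^{-1/3}$, where $b=b(j)$. For such a batch, let $V$ and $V'$ be the regressor blocks of $S_j$ and $S_{j+1}$. Choose $\Delta$ with $\|\Delta\|_V=1$ and $\|\Delta\mathcal N_\kappa\|_2>b^{-1/3}$.

Given the past, the vectors $\Delta\tilde\phi_t$ for $t=2\tau,4\tau,\dots$ are i.i.d. centered Gaussians with second moment $\gtrsim b^{-2/3}$. Each has squared norm $\gtrsim b^{-2/3}$ with probability bounded below. By a Chernoff bound, except with negligible probability,
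$$
\|\Delta\|_{V'}^2-1=\sum_{t\le N}|\Delta\tilde\phi_t|^2\gtrsim b^{1/3}/\tau .
$$
The right side tends to infinity with $T$. Since $V'\succeq V$, we obtain $\det V'\ge2\det V$.

On $\mathcal E$ we have $1\le\det V\le T^{2d}$. So there are only $O(d\ell)=O(\ell^3)$ such batches. Each contributes at most $\ell$ to the left side of (6), and every other batch contributes exactly $\log\Gamma_j$. Together with (15), this proves (6). ∎

## E Regret Analysis, Proofs of Theorems 3.1 and 3.2

**Regret decomposition.** The true average cost of $K(\kappa)$ is $J_\Sigma(\kappa)=\|W^{1/2}\mathcal N_\kappa\Sigma^{1/2}\|_2^2$. It is smooth and minimized at $0$, so $J_\Sigma(\kappa)\le J_\star+O(|\kappa|^2)$ on $\mathcal B$.

Work on the event of Lemma 3.2. The warm-up costs $O(\ell^{13})$. Let $\kappa_j$ be the controller parameter of batch $j$, and let $T_j\le3b(j)$ be the number of its steps up to time $T$.

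During a batch that starts at time $s$, the signal $\xi_t$ is the response of $\mathcal N_{\kappa_j}$ to the innovations of that batch, plus a transient of size $O(\ell\rho^{t-s})$. The transient changes the cost of the batch by $O(\ell^2)$. Given the batch lengths and the past, the cost of the response is a Gaussian quadratic form with operator norm $O(1)$ and mean at most $T_jJ_\Sigma(\kappa_j)$. By Theorem F.1(b), with probability at least $1-T^{-4}$ it exceeds its mean by at most $O(\ell\sqrt{T_j})$.

There are at most $\ell^6$ batches, so $\sum_j\sqrt{T_j}\le\ell^3\sqrt T$. Let $\omega_j$ be the value of $\omega$ in the idealized run at the start of batch $j$. Lemmas 3.3 and 4.1 give $|\kappa_j|\lesssim\ell^2\omega_j$. Hence
$$
\mathrm{Regret}(T)\lesssim\ell^4\sqrt T+\ell^4\sum_jb(j)\,\omega_j^2 . \tag{16}
$$
The sequence $\omega_j$ is nonincreasing and at most $1$.

**Proof of Theorem 3.1(a).** Condition on the idealized run just before $\mathcal R_i$ is added. By Lemma 4.1, its state after the addition has a density bounded by $e^{O(\ell^4)}$. This state is independent of the $L$ batch maps of phase $i$. So Theorem 4.1 applies to each phase, with $k=L=\ell^5$. On the event of Lemma 3.2, the idealized run does not leave $\Omega$.

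Divide (6) by $L$. Some batch $j$ of phase $i$ then satisfies $\sqrt{b_i}\,\omega_j^2\lesssim\ell^{25r}$. By monotonicity, every batch $j$ of phase $i+1$ satisfies $\omega_j^2\lesssim\ell^{25r}/\sqrt{b_{i+1}}$. Since $Lb_{i_T}<2T$,
$$
\sum_jb(j)\,\omega_j^2\lesssim Lb_0+\ell^{25r}L\sum_{i\le i_T}\sqrt{b_i}\lesssim\ell^{25r}\sqrt{LT}.
$$
By (16), the regret is $O(\ell^{25r+13/2}\sqrt T)$. For large $T$ this is at most $\ell^{25r+7}\sqrt T$. The total failure probability is $O(\ell T^{-3})\le T^{-2}$. ∎

**Proof of Theorem 3.1(b).** Now the idealized state before the first batch has a bounded density, and all later updates are batch maps. Apply Theorem 4.1 once, to all batches. The sum in (6) is then $O(L\ell\log\ell)$.

Consider a phase $i$ with $b_i\ge\sqrt T$, so that $i\gtrsim\ell$. Let $x=\log(\sqrt{b_i}\,\omega^2)$ at the start of this phase. Then $x\le\ell$. Suppose that $x\ge1$. For each integer $s$ with $1\le s\le\min\{i,x\}$, monotonicity shows that every batch of phase $i-s$ contributes at least $x-s\log\sqrt2\ge x/2$ to (6). There are $\gtrsim x$ such values of $s$. Therefore $Lx^2\lesssim L\ell\log\ell$, that is, $x\lesssim\sqrt{\ell\log\ell}$.

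These phases contribute at most $\sqrt{LT}\,e^{O(\sqrt{\ell\log\ell})}$ to the sum in (16). The phases with $b_i<\sqrt T$ contribute $O(L\sqrt T)$. ∎

**Proof of Theorem 3.2.** Translate $\kappa$ so that the minimizer is $0$. Insert a right factor $\Sigma^{1/2}$ in (3) and in both arguments of the inner product defining $\Lambda$. By compactness, the closed loops are uniformly exponentially stable on $\mathcal K$. So (3) holds on all of $\mathcal K$, and $J(M,\cdot)$ and its first two derivatives are uniformly within $O(\|a\|_1)$ of those of $J(M_\star,\cdot)$.

The minimizer is unique, interior and nondegenerate. Hence all conclusions of Lemma 3.1 hold on a small ball around it, with this minimizer in place of $K_\star$. The remaining proofs use only these conclusions, the affine dependence of the realization on $\kappa$, and $\nabla J_\Sigma(0)=0$. They apply unchanged, with $n_\star$ replaced by the order of the given realizations. ∎

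## F Technical Lemmas and Theorems

**Theorem F.1 (Standard Inequalities).**

(a) *Self-normalized bound* (Abbasi-Yadkori, Pál and Szepesvári, 2011). Let $\phi_t$ be predictable vectors, let $\epsilon_t$ be adapted and conditionally $s$-sub-Gaussian scalars, and let $V=I+\sum_{t\le k}\phi_t\phi_t^\top$. With probability at least $1-\delta$,
$$
\Big|V^{-1/2}\sum_{t\le k}\epsilon_t\phi_t\Big|^2\le s^2\big(\log\det V+2\log(1/\delta)\big).
$$

(b) *Hanson–Wright inequality* (Rudelson and Vershynin, 2013). Let $w$ be a standard Gaussian vector and $Z$ a matrix. With probability at least $1-2e^{-x}$, the quantity $|w^\top Zw-\operatorname{tr}Z|$ is at most an absolute constant times $\|Z\|_F\sqrt x+\|Z\|_{\rm op}\,x$.

(c) *Anti-concentration* (Carbery and Wright, 2001). Let $f\ne0$ be a polynomial of degree at most $k$ in independent Gaussian variables. Then $\mathbb P\big(|f|\le\epsilon(\mathbb Ef^2)^{1/2}\big)$ is at most an absolute constant times $k\epsilon^{1/k}$.

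(d) *Remez inequality.* Let $f$ be a real polynomial of degree at most $k$, and let $\mathcal S$ be a measurable subset of an interval $\mathcal I$. Then $\max_{\mathcal I}|f|\le(4|\mathcal I|/|\mathcal S|)^k\sup_{\mathcal S}|f|$.

(e) *Hypercontractivity* (Janson, 1997). For $f$ as in (c) and $s\ge2$, we have $(\mathbb E|f|^s)^{1/s}\le(s-1)^{k/2}(\mathbb Ef^2)^{1/2}$.

**Lemma F.2 (Restriction).** Let $f$ be a polynomial of degree at most $k$ in independent standard Gaussian variables. Let $f_0$ be obtained by setting $s$ of the variables to zero. Then $\mathbb Ef_0^2\le(s+1)^k\,\mathbb Ef^2$.

*Proof.* Expand $f=\sum_\alpha f_\alpha h_\alpha$ in the orthonormal Hermite polynomials $h_\alpha$ of these $s$ variables. There are at most $(s+1)^k$ terms, and $|h_\alpha(0)|\le1$. By the Cauchy–Schwarz inequality,
$$
\mathbb Ef_0^2\le(s+1)^k\sum_\alpha\mathbb Ef_\alpha^2=(s+1)^k\,\mathbb Ef^2 .
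$$
∎

**Lemma F.3 (Polynomials of Independent Sums).** Let $X_1,\dots,X_r$ be i.i.d. random vectors in $\mathbb R^s$ whose coordinates are polynomials of degree at most $2$ in Gaussian variables. They need not be centered or nondegenerate. There is $c(r,s)>0$ such that every polynomial $f$ of degree at most $r$ satisfies
$$
\max_{0\le k\le r}\mathbb Ef(X_1+\dots+X_k)^2\ge c(r,s)\Big(f(0)^2+\mathbb E\big(\nabla f(0)^\top X_1\big)^2\Big).
$$

*Proof.* Both sides are unchanged by restricting to the linear span of the support of $X_1$ and by linear changes of coordinates. So we may assume that $\mathbb EX_1X_1^\top=I$, in a dimension $s'\le s$. The expression in parentheses is then at most the sum of the squared coefficients of $f$. It suffices to bound the left side from below when this sum equals $1$.

Suppose that there is no such bound, and take a sequence of laws and polynomials along which the left side tends to $0$. By Theorem F.1(e), each moment of $X_1$ is bounded along the sequence. Pass to a subsequence on which the polynomials converge and the laws converge weakly, together with all their moments.

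In the limit we have $f\ne0$, $\mathbb EX_1X_1^\top=I$, and $f(X_1+\dots+X_k)=0$ almost surely for each $0\le k\le r$. The support of $X_1$ contains a basis $v_1,\dots,v_{s'}$. By independence and continuity, $f$ vanishes at every point $\sum_i\alpha_iv_i$ with nonnegative integers $\alpha_i$ satisfying $\sum_i\alpha_i\le r$. By Newton's interpolation formula, a polynomial of degree at most $r$ that vanishes at all these points is zero. This is a contradiction. ∎
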